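# Minimax Estimation in the CP Factor Model with Collinear Loadings

Claude

*Autonomous unpublished manuscript*

**Abstract.** The CP factor model describes a tensor time series by a few latent series and loading vectors that need not be orthogonal. The known optimal error bounds concern loadings that stay away from collinearity. In this paper we determine what collinearity costs. Let $\kappa$ be the smallest singular value among the leave-one-mode-out loading matrices, $\epsilon$ the effective noise level, and $d_{\max}$ the largest dimension. For a fixed number of factors, a polynomial-time estimator attains the error
$$\epsilon\sqrt{d_{\max}}+\epsilon/\kappa+\epsilon^2\sqrt{d_{\max}}/\kappa^2$$
for every $\kappa>0$, under a lower bound on the signal strength. It needs no eigengap, no incoherence and no bound on the ratio of the factor strengths. A minimax lower bound shows that all three terms are necessary. For a diverging number $r$ of factors, a local refinement attains the optimal rate $\epsilon\sqrt{d_{\max}+r/\kappa^2}$. The rate of Han, Yang, Zhang and Chen is the case $\kappa\asymp1$.

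## 1 Introduction

Trade flows, traffic counts and brain images are recorded over time as multiway arrays. Factor models reduce such data to a few latent series, usually through a Tucker or a CP structure. The CP structure is attractive because its loading vectors are identified without an orthogonality constraint. Different factors may then have almost the same loading vector in some mode, as when two traffic patterns follow nearly the same daily profile.

We study the model of Han et al. (2024a),
$$\mathcal X_t=\sum_{i=1}^r w_if_{it}\,a_{i1}\otimes\cdots\otimes a_{iK}+\mathcal E_t,\qquad t=1,\dots,T,\tag{1}$$
where $K\ge2$, $w_i>0$, the $a_{ik}\in\mathbb R^{d_k}$ are unit vectors, and $\mathcal E_t$ is white noise of scale $\sigma$. Put $\lambda_i=w_i^2\,\mathbb Ef_{it}f_{i,t-h}$ for a fixed lag $h\ge1$. The main theorem of that paper (Theorem 2) shows that its HOPE procedure estimates the loading vectors at the rate
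$$R^{(\rm ideal)}=\Big(\frac{\sigma}{\sqrt{\lambda_{\min}}}+\frac{\sigma^2}{\lambda_{\min}}\Big)\sqrt{\frac{d_{\max}}T}.\tag{2}$$
It requires separated $\lambda_i$, nearly orthogonal rank-one components, and a well-conditioned loading matrix in every mode. Remark 9 of that paper leaves collinear loadings open.

Several of these requirements have been relaxed. Chen et al. (2026) avoid the eigengap by random projection. Chang et al. (2023, 2026b) allow correlated factors and linearly independent loadings that are far from orthogonal. For matrix time series, Chang et al. (2026a) and Ye and Yau (2026) allow rank-deficient loadings, under fixed nondegeneracy conditions. For a single noisy tensor, Tang et al. (2025) and Xu and Han (2025) obtain optimal rates under incoherence. Vannieuwenhoven (2017) and Evert and De Lathauwer (2022) give deterministic sensitivity bounds. To our knowledge, none of these works determines the statistical error as the loadings approach collinearity.

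In this paper we find that error. The projection methods for (1) isolate a factor by contracting the data with dual vectors of the loadings. This inflates the noise in every coordinate, so the effects of dimension and collinearity multiply. We show that, to first order, they only add. Under severe collinearity a further, second-order term takes over and sets the boundary of consistent estimation. We construct estimators with these rates and prove matching lower bounds.

Section 2 introduces the measure of collinearity, and Section 3 describes the estimators. Section 4 states the results and compares them with earlier ones. Section 5 discusses what remains open. All proofs are in the appendix.

### 1.1 Notations and preliminaries

Let $d=\prod_kd_k$, $d_{-k}=d/d_k$ and $r_k=r\wedge d_k$. The largest, second largest and smallest dimensions are $d_{\max}$, $d_{(2)}$ and $d_{\min}\ge2$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $\sigma_r(M)$ for the $r$th singular value (zero if there is none), and $M^+$ for the pseudoinverse. Also $\operatorname{sym}(M)=(M+M^\top)/2$.

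The mode-$k$ unfolding and product are $\operatorname{mat}_k$ and $\times_k$. A tensor product of vectors is identified with their Kronecker product, and $x_t=\operatorname{vec}(\mathcal X_t)$. Leading eigenvalues are the algebraically largest ones. The positive constants $c,C,c_0,C_0$ depend only on $K$, $h$ and the constants in Assumptions 2 and 3 below.

## 2 A CP factor model with collinear loadings

Let $a_i=\otimes_ka_{ik}$ and $a_{i,-k}=\otimes_{\ell\ne k}a_{i\ell}$. Let $A$, $A_k$ and $A_{-k}$ have columns $a_i$, $a_{ik}$ and $a_{i,-k}$, respectively. Put $W=\operatorname{diag}(w_1,\dots,w_r)$ and
$$w=\min_iw_i,\qquad \nu=\sigma_r(A),\qquad \kappa=\min_k\sigma_r(A_{-k}).$$
We assume $\kappa>0$ and allow it to vanish at any speed. The effective noise level is
$$\epsilon=\frac{\sigma}{w\sqrt T}\Big(1+\frac{\sigma}{w\nu}\Big).\tag{3}$$
When $\nu\asymp1$ and $\lambda_i\asymp w_i^2$, we have $R^{(\rm ideal)}\asymp\epsilon\sqrt{d_{\max}}$.

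For unit vectors $u_1,\dots,u_K$, the *tangent map* at $\otimes_ku_k$ is
$$J\theta=\sum_ku_1\otimes\cdots\otimes\theta_k\otimes\cdots\otimes u_K,\qquad \theta=(\theta_1,\dots,\theta_K),\quad\theta_k\perp u_k.$$
It is an isometry. Let $Q_0$ be the orthogonal projection onto the orthogonal complement of the column space of $A$.

**Proposition 1.**

(i) *$1\ge\nu\ge\kappa$, and $\kappa$ is at least the second largest of $\sigma_r(A_1),\dots,\sigma_r(A_K)$.*

(ii) *If $J_0$ is the tangent map at $a_i$, the singular values of $Q_0J_0$ lie in $[\kappa/\sqrt K,1]$, and at most $r$ of them differ from $1$.*

Part (ii) explains why the first-order cost is additive: collinearity affects at most $r$ of the directions in which a component can move.

**Remark 1.** Han et al. (2024a) assume $\delta_{\max}:=\max_k\|A_k^\top A_k-I\|<1$. This forces $r\le d_{\min}$ and gives $\kappa\ge\sqrt{1-\delta_{\max}}$. For $K\ge3$, the condition $\kappa>0$ also permits repeated loading vectors, and it holds generically for all $r\le d/d_{\max}$.

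## 3 Estimation procedures

Let $n=\lfloor T/(5h+5)\rfloor$ and $I_b=\{(h+1)j:(b-1)n<j\le bn\}$ for $b=1,\dots,5$. The ten sets $I_b$ and $I_b-h$ are disjoint. The procedures use $r$ and $h$, but not $\sigma$, $w$, $\nu$ or $\kappa$. If a step is undefined, the corresponding output is arbitrary.

We first reduce the time series to three arrays, using lagged factor estimates as instruments.

**Algorithm 1 (Lagged instruments).**

1. For each $k$, let $P_k^0$ project onto the $r_k$ leading eigenvectors of $\operatorname{sym}\{n^{-1}\sum_{t\in I_1}\operatorname{mat}_k(\mathcal X_t)\operatorname{mat}_k(\mathcal X_{t-h})^\top\}$. Put $P^0=\otimes_kP_k^0$.
2. Let $(\widehat\Lambda,\widehat U)$ be the $r$ leading eigenpairs of $P^0\operatorname{sym}\{n^{-1}\sum_{t\in I_2}x_tx_{t-h}^\top\}P^0$. Put $B=\widehat\Lambda^{-1/2}\widehat U^\top$.
3. Return $Y_b=n^{-1}\sum_{t\in I_b}x_t(Bx_{t-h})^\top$ for $b=3,4,5$.

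We regard $Y_b$ both as a $d\times r$ matrix and as a $d_1\times\cdots\times d_K\times r$ tensor. Its signal part has the form $\sum_iw_ia_i\otimes g_{bi}$, with well-conditioned vectors $g_{bi}$. The next algorithm estimates the span of the vectors $a_{ik}\otimes g_{4i}$, and then reads off the $a_{ik}$ as joint eigenvalues. These eigenvalues remain stable even when they nearly coincide.

**Algorithm 2 (Compression and joint eigenvalues).**

1. Let $U_k$ contain the $r_k$ leading left singular vectors of $\operatorname{mat}_k(Y_3\times_{\ell\ne k}P_\ell^0)$, and put $P_k=U_kU_k^\top$.
2. Expand the identity on $\mathbb R^{d_{-k}}$ as $\otimes_{\ell\ne k}\{P_\ell+(I-P_\ell)\}$. Let $\Pi_k$ be the sum of the terms with at most one factor of the form $I-P_\ell$.
3. For $b=4,5$, unfold $Y_b\times_kU_k^\top$ into an $r_kr\times d_{-k}$ matrix, with rows indexed by modes $k$ and $K+1$. Multiply it on the right by $\Pi_k$ to get $H_{kb}$. Let $V_k$ contain the $r$ leading left singular vectors of $H_{k4}H_{k5}^\top$.
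4. Draw independent standard Gaussian vectors $u=(u_k)$ and $v=(v_k)$ in $\oplus_k\mathbb R^{r_k}$. For $z=(z_k)$ in this space, define
$$\widehat M(z)=\sum_k\{(z_k^\top\otimes I_r)V_k\}\{(v_k^\top\otimes I_r)V_k\}^{-1}.$$
5. Let $\widehat\mu_1,\dots,\widehat\mu_r$ be the real parts of the eigenvalues of $\widehat M(u)$. Let $y_i$ be a real unit vector minimizing $\|(\widehat M(u)-\widehat\mu_iI)y\|$. Define $\widehat\alpha_i=(\widehat\alpha_{ik})_k$ by $\widehat\alpha_i^\top z=y_i^\top\widehat M(z)y_i$ for all $z$. Put $\widehat a_{ik}=U_k\widehat\alpha_{ik}/\|\widehat\alpha_{ik}\|$.
6. Run steps 4–5 independently $12d_{\min}+1$ times. Return the candidate whose median distance (4) to all candidates is smallest.

The distance, which is also our loss function, is
$$\operatorname{dist}(\widehat a,a)=\min_\pi\max_{i,k}\big\|\widehat a_{\pi(i)k}\widehat a_{\pi(i)k}^\top-a_{ik}a_{ik}^\top\big\|.\tag{4}$$
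Here $\pi$ is a permutation common to all modes, and the norm is the sine of the angle between the two vectors. The distance is computed by bipartite matching, so the algorithm takes polynomial time.

When $r$ is large, the following refinement sharpens the dependence on $r$. It treats each component separately.

**Algorithm 3 (Gauss–Newton refinement).** Put $Q=I-Y_4(Y_5^\top Y_4)^{-1}Y_5^\top$. Starting from initial unit vectors $\widehat a_{ik}$, repeat the following for each $i$.

1. With $J$ the tangent map at $\widehat a_i=\otimes_k\widehat a_{ik}$, solve $J^\top Q(\widehat a_i+J\theta)=0$.
2. Replace each $\widehat a_{ik}$ by $(\widehat a_{ik}+\theta_k)/\|\widehat a_{ik}+\theta_k\|$.

**Remark 2 (Origin of the ingredients).** Step 1 of Algorithm 1 is a symmetrized form of TIPUP (Chen et al., 2022). Diagonalizing a ratio of slices is Jennrich's method; see Leurgans et al. (1993). Tang et al. (2025) combine it with Tucker compression, and Evert and De Lathauwer (2022) bound CP perturbations through joint eigenvalues. Step 5 adapts the randomized Rayleigh quotients of He et al. (2025), and step 6 is the median device of Nemirovski and Yudin (1983).

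Separating a subspace error from a low-dimensional error follows the approach of Doss et al. (2023) to Gaussian mixtures. Searching for rank-one tensors near an estimated subspace is the idea of Kileel and Pereira (2019). Gauss–Newton steps on rank-one tensors appear in Breiding and Vannieuwenhoven (2018) and Xu and Han (2025).

## 4 Theoretical Properties

Write $f_t=(f_{1t},\dots,f_{rt})^\top$.

**Assumption 1.** Given the factor process, the vectors $\operatorname{vec}(\mathcal E_t)$ are independent and centered Gaussian, with covariance matrices bounded by $\sigma^2I$.

**Assumption 2.** The process $f_t$ is stationary with $\mathbb Ef_{it}^2=1$. Its strong mixing coefficients are at most $\exp(-c_1m^{\gamma_1})$ at lag $m$. For unit vectors $v$, $\mathbb P(|v^\top f_t|\ge x)\le c_2\exp(-c_3x^{\gamma_2})$. Here $0<\gamma_1\le1$ and $0<\gamma_2\le2$, and we put $1/\gamma=1/\gamma_1+2/\gamma_2$.

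**Assumption 3.** For some constant $\rho>0$, $\operatorname{sym}(\mathbb Ef_tf_{t-h}^\top)\succeq\rho I$.

Assumptions 1 and 2 are those of Han et al. (2024a), except that the factors may be correlated. For uncorrelated factors, Assumption 3 says that $\lambda_i\asymp w_i^2$, which the proof of their main theorem also uses. The $\lambda_i$ may coincide.

Our first result covers every level of collinearity. Let
$$d_*=\max\big\{d_{\max},\ d\wedge r^K,\ d_{\max}^{1/2}d_{(2)}\mathbf 1_{\{K\ge3\}}\big\}\le d.$$

**Theorem 1.** *Suppose that Assumptions 1–3 hold, that $T\ge C_0(r+\log T)^{1/\gamma}$, and that*
$$w^2\nu^2\ge C_0\sigma^2\big(\sqrt{d/T}+d_*/T\big)\tag{5}$$
*for a sufficiently large $C_0$. For any $1\le\tau\le d_{\min}$, with probability at least $1-(Tr)^{-2}-e^{-3\tau}$, the output of Algorithm 2 satisfies*
$$\operatorname{dist}(\widehat a,a)\le C\epsilon\sqrt{d_{\max}}+Cr^{K+7}\sqrt\tau\Big(\frac\epsilon\kappa+\frac{\epsilon^2\sqrt{d_{\max}}}{\kappa^2}\Big).\tag{6}$$

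Condition (5) does not involve $\kappa$. For fixed $r$, comparable dimensions and $\nu\asymp1$, it reads $w^2\gtrsim\sigma^2\sqrt{d/T}$. This is the signal level used for Tucker factor models by Han et al. (2024b).

The next result gives the sharp dependence on $r$ when the collinearity is less severe.

**Theorem 2.** *Suppose that Assumptions 1–3 hold, that $T\ge C_0(r+\log T)^{1/\gamma}$, and that $\epsilon\sqrt d\le c_0\kappa^2\nu$ for a sufficiently small $c_0$. For $1\le\tau\le d_{\min}$, put*
$$R=\epsilon\sqrt{d_{\max}+(r+\tau)/\kappa^2}.$$
*With probability at least $1-(Tr)^{-2}-e^{-3\tau}$, the following holds simultaneously for all starting points within distance $\psi_0\le c_0\kappa$ of the truth. After any number of iterations exceeding $C\{\log(2/\kappa)+\log\log(4+\psi_0/R)\}$, the output of Algorithm 3 satisfies*
$$\operatorname{dist}(\widehat a,a)\le CR.\tag{7}$$

The starting point may depend on all the data. By (6), Algorithm 2 supplies one whenever $\epsilon(\sqrt d/\nu+r^{K+7}\sqrt\tau)/\kappa^2$ is below a small constant.

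**Remark 3 (Comparison with HOPE).** Let $\psi_0$ be the composite PCA error bound of Han et al. (2024a). Their Theorem 2 requires $C(\lambda_{\max}/\lambda_{\min})\psi_0^{2K-3}<1$ and
$$\alpha:=\sqrt{1-\delta_{\max}}-(\sqrt r+1)\psi_0/\sqrt{1-1/(4r)}>0.$$
The constants in its proof contain negative powers of $\alpha$, so it yields (2) in the regime $\alpha\asymp1$.

In that regime $\kappa\asymp\nu\asymp1$ and $r\le d_{\min}$. Their eigengap is at most $w^2$, so the definition of $\psi_0$ gives $\psi_0\gtrsim\epsilon\sqrt d+(r+\log T)^{1/\gamma}/T$. Up to the choice of constants, their hypotheses therefore imply those of our Theorem 2, started at composite PCA. Taking $\tau=d_{\min}$ recovers the rate (2) and their doubly logarithmic iteration count. Our condition on the starting point involves neither $\sqrt r$ nor $\lambda_{\max}/\lambda_{\min}$.

We now show that the dependence on $\kappa$ cannot be improved. For $w>0$ and $0<\kappa\le1$, let $\mathcal P(w,\kappa)$ consist of the models (1) in which:

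- $w_i=w$ for all $i$, $A^\top A=I$, and $\min_k\sigma_r(A_{-k})\ge\kappa$;
- $f_{it}=(\xi_{it}+\xi_{i,t-h})/\sqrt2$, with independent standard normal $\xi_{it}$;
- the noise entries are independent $N(0,\sigma^2)$, independent of the factors.

These models satisfy Assumptions 1–3 with $\rho=1/2$, and they have $\nu=1$.

**Theorem 3.** *Suppose that $2\le r\le d_{(2)}\wedge(d_{\max}/2)$, and define $\epsilon$ by (3) with $\nu=1$. For all $T,w,\sigma$ and $\kappa$,*
$$\inf_{\widehat a}\sup_{\mathcal P(w,\kappa)}\mathbb P\Big[\operatorname{dist}(\widehat a,a)\ge c\min\Big\{1,\ \epsilon\sqrt{d_{\max}}+\frac{\epsilon\sqrt r}{\kappa}+\frac{\epsilon^2\sqrt{d_{\max}}}{\kappa^2}\Big\}\Big]\ge0.15,$$
*where the infimum is over all estimators.*

The upper bounds remain valid when $w,\nu,\kappa$ are replaced by lower bounds. The order of $\epsilon$ does not depend on $\nu$ if $\nu\asymp1$ or $w\nu\gtrsim\sigma$. In either case, with $\tau=1$ and under the stated conditions, (6) is minimax optimal for fixed $r$ and (7) is optimal for diverging $r$.

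**Remark 4 (The four regimes).** For fixed $r$, write $p=d_{\max}$ and suppose $\epsilon p\le1$. In the setting just described, the minimax rate is as follows.

| Collinearity | Minimax rate |
|---|---|
| $p^{-1/2}\le\kappa\le1$ | $\epsilon\sqrt p$ |
| $\epsilon\sqrt p\le\kappa\le p^{-1/2}$ | $\epsilon/\kappa$ |
| $\epsilon p^{1/4}\le\kappa\le\epsilon\sqrt p$ | $\epsilon^2\sqrt p/\kappa^2$ |
| $\kappa\le\epsilon p^{1/4}$ | $1$ |

In the third regime, two loading vectors may differ by less than their own estimation error, and yet that difference still identifies the loadings in another mode. The rate there has the form of the second-order term for singular subspaces in Cai and Zhang (2018).

**Remark 5 (Comparison with dual projections).** Take $K=r=2$, $d_1=d_2=p$, isotropic noise and strong factors $w_i=\sigma p$. Let $a_{11}\perp a_{21}$, and let $a_{12}$ and $a_{22}$ form a small angle $\vartheta$. Then $\nu=1$ and $\kappa\asymp\vartheta$.

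To estimate $a_{i1}$, HOPE and the iteration of Chang et al. (2026b) contract the data with a dual vector of norm $1/\sin\vartheta$. Even if this vector is known, the contracted series leads to an error of order $(pT)^{-1/2}/\vartheta$ for dense loadings. Theorem 1 gives $(pT)^{-1/2}$ for all $\vartheta\ge p^{-1/2}$, a gain of up to $\sqrt p$. It gives consistency whenever $\vartheta\gg p^{-3/4}T^{-1/2}$.

## 5 Discussion

We have determined how collinearity enters the minimax rate of the CP factor model. The ideal rate survives far beyond well-conditioned loadings. For fixed $r$ and $\epsilon\sqrt{d_{\max}}\to0$, wherever our bounds match, uniformly consistent estimation is possible exactly when $\kappa\gg\epsilon d_{\max}^{1/4}$.

Some questions remain. We have not optimized the power of $r$ in Theorem 1. We have not shown that the factor $1/\nu$ in (3) is necessary when both $\nu$ and $w\nu/\sigma$ are small. The lower bound is a worst-case statement in which the factors share one spectrum, and distinct spectra may permit better rates. The results are theoretical, and we have not studied the practical cost of sample splitting.

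## A Proofs

A random array has *level* $s$ if its vectorization is centered Gaussian with covariance at most $s^2I$. A matrix with $r$ columns is *regular* if its $r$ singular values lie in $[c,C]$. Lemmas 1–4 are in Section A.2.

Unless stated otherwise, Lemma 2 is used a bounded number of times with $y$ a large multiple of $\tau$. The total failure probability of all its uses is then at most $e^{-3\tau}/2$.

### A.1 Proofs of main theorems

**Proof of Proposition 1.** Part (i) follows from Lemma 1.

For (ii), fix $k$. Choose $b$ with $b^\top a_{j,-k}=\mathbf 1_{\{j=i\}}$ and $\|b\|\le1/\kappa$. If $\theta_k\perp a_{ik}$, then $\theta_k\otimes b$, with $\theta_k$ in mode $k$, is orthogonal to every $a_j$. Hence
$$\|\theta_k\|^2=\langle\theta_k\otimes b,J_0\theta\rangle=\langle\theta_k\otimes b,Q_0J_0\theta\rangle\le\|\theta_k\|\,\|Q_0J_0\theta\|/\kappa.$$
Summing the resulting bounds on $\|\theta_k\|^2$ gives $\|Q_0J_0\theta\|\ge\kappa\|\theta\|/\sqrt K$. Finally, $I-J_0^\top Q_0J_0$ is positive semidefinite of rank at most $r$. ∎

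Both upper bounds start from the following reduction.

**Proposition 2.** *Assume the conditions of Theorem 1. Condition on the factors and on all observations outside $I_3\cup I_4\cup I_5$. With probability at least $1-(Tr)^{-2}-e^{-3\tau}/4$, we have $\min_i\|P^0a_i\|\ge1/2$ and*
$$Y_b=AWG_b^\top+N_b,\qquad b=3,4,5,\tag{8}$$
*where, conditionally, the $G_b=(g_{b1},\dots,g_{br})$ are fixed and regular, and the $N_b$ are independent of level $Cw\epsilon$.*

**Proof.** Work on the event of Lemma 3, with $F,F_-$ as defined there. We write $\varsigma$ for constants that can be made arbitrarily small by increasing $C_0$.

*Step 1.* Concatenate the matrices $n^{-1/2}\operatorname{mat}_k(\mathcal X_t)$, $t\in I_1$. The signal part is $A_kW\widetilde F$, where $\widetilde F$ concatenates the matrices $n^{-1/2}\operatorname{diag}(f_t)A_{-k}^\top$. Define $\widetilde F_-$ in the same way from the lagged factors. With $\circ$ the entrywise product,
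$$\widetilde F\widetilde F_-^\top=(FF_-^\top)\circ(A_{-k}^\top A_{-k}),$$
and similar identities hold for $\widetilde F\widetilde F^\top$ and $\widetilde F_-\widetilde F_-^\top$. By Lemma 1, Lemma 4 applies with $p=d_k$ and $q=nd_{-k}$. By (5), the matrix in step 1 of Algorithm 1 equals
$$(A_kW+N)\Theta(A_kW+N)^\top+\Delta,\qquad \|N\|^2+\|\Delta\|\le\varsigma w^2\nu^2.$$
If $r<d_k$, its $(r+1)$th eigenvalue is at most $\|\Delta\|$. So every unit $v$ with $P_k^0v=0$ satisfies $(\rho/2)\|(A_kW+N)^\top v\|^2\le2\|\Delta\|$. This gives $\|(I-P_k^0)A_kW\|\le\varsigma w\nu$, which is trivial if $r\ge d_k$.

Telescoping $I-P^0$ and using Lemma 1, we get
$$\|(I-P^0)AW\|\le\sum_k\|(I-P_k^0)A_kW\|\le w\nu/2.$$
Therefore $\|P^0a_i\|\ge1/2$ and $\sigma_r(P^0AW)\ge w\nu/2$.

*Step 2.* Given $P^0$, apply Lemma 4 inside its range, with $p\le d\wedge r^K$ and $q=n$. The matrix in step 2 of Algorithm 1 equals $\widetilde L\Theta\widetilde L^\top+\Delta$, where $\widetilde L=P^0AW+N$ and again $\|N\|^2+\|\Delta\|\le\varsigma w^2\nu^2$. Its $r$th eigenvalue is at least $cw^2\nu^2$. Hence $\|B\|\le C/(w\nu)$ and $BP^0=B$. By the definition of $B$,
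$$(B\widetilde L)\Theta(B\widetilde L)^\top=I-B\Delta B^\top.$$
Since $\Theta$ is regular and $\|B\Delta B^\top\|+\|BN\|\le\varsigma$, the matrix $BAW$ is regular.

*Step 3.* For $b\ge3$, let $X=AWF+E$ and $X_-=AWF_-+E_-$ have columns $x_t/\sqrt n$ and $x_{t-h}/\sqrt n$, $t\in I_b$. Then (8) holds with
$$G_b=BAW\,F_-F^\top+BE_-F^\top,\qquad N_b=E(BX_-)^\top.$$
The matrix $F_-F^\top$ is regular, because it is bounded and its symmetric part is at least $(\rho/2)I$. Lemma 2(i) and (5) give
$$\|BE_-F^\top\|\le\frac{C\sigma}{w\nu}\sqrt{\frac{r+\tau}n}\le\varsigma,\qquad \|BX_-\|\le C+\frac{C\sigma}{w\nu}\sqrt{\frac{n+r+\tau}n}\le C\Big(1+\frac\sigma{w\nu}\Big).$$
Thus $G_b$ is regular. The three matrices $E$ are conditionally independent of level $\sigma/\sqrt n$, which proves the claim about $N_b$. ∎

**Proof of Theorem 1.** Put $\eta=\sqrt\tau(\epsilon/\kappa+\epsilon^2\sqrt{d_{\max}}/\kappa^2)$. Since the loss is at most one, we may assume that $r^{K+7}\eta$ is smaller than any prescribed constant. By (5) and $d_*\le d$, the quantity $\epsilon^2d_*$ is also as small as we wish. We work under (8).

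*Step 1: compression.* The matrix defining $U_k$ is $A_kW\Psi^\top+N$, where $\Psi$ has columns $(\otimes_{\ell\ne k}P_\ell^0a_{i\ell})\otimes g_{3i}$. By Lemma 1, $\Psi$ is regular. By Lemma 2(i), $\|N\|\le Cw\epsilon\sqrt{d_k+r^K}$. The optimality of the truncated singular value decomposition gives $\|(I-P_k)A_kW\Psi^\top\|\le2\|N\|$. Hence
$$w_i\|(I-P_k)a_{ik}\|\le Cw\epsilon\sqrt{d_k+r^K}.\tag{9}$$
In particular, $\widetilde a_{ik}=U_k^\top a_{ik}$ has norm at least $1/2$. From now on we also condition on $Y_3$.

The projection $\Pi_k$ has rank at most $Kr^{K-2}d_{\max}$. We claim that
$$\sigma_r(\Pi_kA_{-k}W)\ge w\kappa/2.\tag{10}$$
For $K=2$ this is clear, since $\Pi_k=I$. For $K\ge3$, every term of $I-\Pi_k$ contains at least two factors $I-P_\ell$. By (9),
$$w_i\|(I-\Pi_k)a_{i,-k}\|\le Cw\epsilon^2\Big\{\sqrt{d_{\max}d_{(2)}}+r^{K/2}\sqrt{2d_{\max}+r^K}\Big\}\le Cw\kappa\big(\sqrt\eta+r^{K/2}\eta\big).$$
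The last inequality uses $\epsilon^4d_{\max}d_{(2)}\le(\epsilon^2\sqrt{d_{\max}})(\epsilon^2d_*)\le\kappa^2\eta$, together with $\epsilon\le\kappa\eta$ and $\epsilon\sqrt{2d_{\max}+r^K}\le1$. Multiplying by $\sqrt r$ bounds $\|(I-\Pi_k)A_{-k}W\|$ by $w\kappa/2$, which proves (10).

*Step 2: the subspace $V_k$.* Fix $k$. Let $\Phi_b$ have columns $\widetilde a_{ik}\otimes g_{bi}$; it is regular by Lemma 1. With $S=WA_{-k}^\top\Pi_k$, we have $H_{kb}=\Phi_bS+Z_b$. Here $Z_4,Z_5$ are independent of level $Cw\epsilon$, and $Z_b=Z_b\Pi_k$. Put $\widetilde\Phi_b=\Phi_b+Z_bS^+$. Splitting $Z_b$ along the row space of $S$ gives the exact identity
$$H_{k4}H_{k5}^\top=\widetilde\Phi_4SS^\top\widetilde\Phi_5^\top+\Delta,\qquad\Delta=Z_4(I-S^+S)Z_5^\top.$$
By (10) and Lemma 2,
$$\|Z_bS^+\|\le C\epsilon\sqrt{r^2+\tau}/\kappa\le Cr\eta,$$
$$\|\Delta\|\le Cw^2\epsilon^2\sqrt{(r^2+\tau)(r^2+r^{K-2}d_{\max}+\tau)}\le Cr^Kw^2\kappa^2\eta.$$
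The first term of the identity has rank $r$, so its product with $I-V_kV_k^\top$ on the left has norm at most $2\|\Delta\|$. Since $\sigma_r(SS^\top\widetilde\Phi_5^\top)\ge cw^2\kappa^2$, we obtain
$$\|V_kV_k^\top\Phi_4-\Phi_4\|\le\eta':=Cr^K\eta.\tag{11}$$
In particular, $V_k^\top\Phi_4$ is invertible. Replacing $V_k$ by $V_kV_k^\top\Phi_4$ therefore leaves $\widehat M$ unchanged.

*Step 3: joint eigenvalues.* Put $G=G_4$, $\alpha_{ik}=\widetilde a_{ik}/(\widetilde a_{ik}^\top v_k)$, $\alpha_i=(\alpha_{ik})_k$ and $\mu_i=\alpha_i^\top u$. With probability at least $0.9$ over $(u,v)$, for all $i,j,k$,
$$\|u\|+\|v\|\le C\sqrt r,\qquad|\widetilde a_{ik}^\top v_k|\ge c/r,\qquad|\mu_i-\mu_j|\ge c\|\alpha_i-\alpha_j\|/r^2.\tag{12}$$
This follows from Markov's inequality, the boundedness of the normal density and a union bound. On this event, $c/\sqrt r\le\|\alpha_{ik}\|\le Cr$.

Define
$$M_k(z_k)=G\operatorname{diag}(\alpha_{ik}^\top z_k)_{i\le r}\,G^{-1},\qquad M(z)=\sum_kM_k(z_k),$$
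and let $\Xi_k(z_k)=(z_k^\top\otimes I)(V_kV_k^\top\Phi_4-\Phi_4)$. Note that $(z_k^\top\otimes I)\Phi_4=G\operatorname{diag}(\widetilde a_{ik}^\top z_k)$. The $k$th summand of $\widehat M(z)-M(z)$ is therefore
$$\{\Xi_k(z_k)-M_k(z_k)\Xi_k(v_k)\}\{G\operatorname{diag}(\widetilde a_{ik}^\top v_k)+\Xi_k(v_k)\}^{-1}.$$
By (11) and (12), the inverse exists and has norm at most $Cr$. Hence
$$\|\widehat M(z)-M(z)\|\le Cr^{5/2}\eta'\|z\|\quad\text{for all }z.\tag{13}$$

We use the matching form of the Bauer–Fike theorem (Stewart and Sun, 1990, Theorem IV.3.3). If $G$ diagonalizes an $r\times r$ matrix $M$, the eigenvalues of $M$ and $M+E$ can be paired within distance $(2r-1)\|G\|\|G^{-1}\|\|E\|$. After relabeling, $|\widehat\mu_i-\mu_i|\le Cr^4\eta'$ for all $i$.

Comparing $y_i$ with $g_{4i}/\|g_{4i}\|$ in the definition of $y_i$ gives $\|(M(u)-\mu_iI)y_i\|\le Cr^4\eta'$. Let $\xi=G^{-1}y_i$. For every unit $z$, (12) gives
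$$\|(M(z)-\alpha_i^\top z\,I)y_i\|^2\le C\sum_j\xi_j^2\|\alpha_j-\alpha_i\|^2\le Cr^4\sum_j\xi_j^2(\mu_j-\mu_i)^2\le Cr^4\|(M(u)-\mu_iI)y_i\|^2.$$
No separation of the $\alpha_j$ is needed here. Together with (13), this yields $\|\widehat\alpha_i-\alpha_i\|\le Cr^6\eta'$.

Since $\|\alpha_{ik}\|\ge c/\sqrt r$, the sine of the angle between $\widehat a_{ik}$ and $P_ka_{ik}$ is at most $Cr^{K+7}\eta$. Adding the error in (9), and using $\epsilon\le\eta$, proves (6) for every candidate that satisfies (12).

*Step 4: selection.* By Hoeffding's inequality, a majority of the candidates satisfy (12), except with probability $\exp\{-0.32(12d_{\min}+1)\}\le e^{-3\tau}/2$. Each of these candidates has median distance at most twice the bound just proved, and so does the selected one. Two majorities intersect, so the selected candidate is within three times that bound of the truth. ∎

**Proof of Theorem 2.** The condition $\epsilon\sqrt d\le c_0\nu$ implies (5), so Proposition 2 applies. It gives $Y_4=(A+Z)WG_4^\top$ and $Y_5=(A+Z')WG_5^\top$, where $Z=(z_1,\dots,z_r)$ and $Z'$ are independent of level $C\epsilon$. Below, Lemma 2 is used for each $i$ with $y=C(\tau+\log r)$.

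*Step 1: the random bounds.* Write $A=US$ with $U^\top U=I_r$, so that $\|S^{-1}\|=1/\nu$. Put $E=ZS^{-1}$ and $E'=Z'S^{-1}$. Then
$$\|E\|+\|E'\|\le\zeta:=C\epsilon\sqrt d/\nu\le Cc_0\kappa^2.$$
The matrix $Q$ depends only on the column spaces of $Y_4$ and $Y_5$. With $H=(U+E')^\top(U+E)$, we have $\|H-I\|\le C\zeta$ and
$$Q_0-Q=\{(U+E)H^{-1}-U\}U^\top+(U+E)H^{-1}E'^\top.$$
Since $z_i$ is independent of $E'$, Lemma 2 gives $\|U^\top z_i\|\le C\epsilon\sqrt{r+\tau}$ and $\|E'^\top z_i\|\le C\zeta\epsilon\sqrt{r+\tau}$. Using also $QY_4=0$, we get
$$\|Q-Q_0\|\le C\zeta,\qquad\|(Q-Q_0)z_i\|\le C\zeta R,\qquad Qa_i=-Qz_i.\tag{14}$$

Let $J_0$ be the tangent map at $a_i$, and put $D_0=Q_0J_0$ and $t_0=D_0^+z_i$. By Proposition 1, $\|D_0^+\|_F^2\le K(d_{\max}+r/\kappa^2)$ and $\|D_0^+\|\le\sqrt K/\kappa$. The vector $D_0t_0$ is the projection of $z_i$ onto a fixed space of dimension at most $Kd_{\max}$. With $s=\epsilon\sqrt{d_{\max}+r}$, Lemma 2 gives
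$$\|t_0\|\le CR,\qquad\|z_i\|_{\rm inj}+\|U^\top z_i\|+\|D_0t_0\|\le Cs.\tag{15}$$
Note that $s\le R\wedge(2c_0\kappa^2)$ and $R\le2c_0\kappa$. The rest of the proof is deterministic.

*Step 2: one iteration.* Let $\psi\le c_*\kappa$ be the largest current sine error of component $i$, where $c_*$ is a small constant. The update is equivariant under sign changes, so assume $\widehat a_{ik}^\top a_{ik}>0$.

Identify $a_{ik}^\perp$ with $\widehat a_{ik}^\perp$ through the plane rotation $O_k$ taking $a_{ik}$ to $\widehat a_{ik}$. Then $J=(\otimes_kO_k)J_0$ and $\|O_k-I\|\le2\psi$. For unit $t$, the tensor $(J-J_0)t$ is a sum of $K^2$ rank-one tensors of norm at most $2\psi$. In particular, $D=Q_0J$ has smallest singular value at least $\kappa/(2\sqrt K)$. By (14), $J^\top QJ$ is invertible.

Since $D_0^\top(z_i-D_0t_0)=0$,
$$D^+z_i-t_0=D^+(D_0-D)t_0+(D^\top D)^{-1}(J-J_0)^\top(z_i-UU^\top z_i-D_0t_0).$$
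Hence (15) yields
$$\|D^+z_i\|\le CR+C\psi s/\kappa^2.\tag{16}$$

Write $a_{ik}/(\widehat a_{ik}^\top a_{ik})=\widehat a_{ik}+\theta_k^*$, so that $\theta_k^*\perp\widehat a_{ik}$ and $\|\theta_k^*\|\le2\psi$. Taking the tensor product over $k$ gives $\beta a_i=\widehat a_i+J\theta^*+\varrho$, with $1\le\beta\le2$ and $\|\varrho\|\le C\psi^2$. By (14), the error $e=\theta-\theta^*$ satisfies $J^\top QJe=J^\top Q(\beta z_i+\varrho)$. Equivalently,
$$D^\top De=D^\top(\beta z_i+\varrho)+J^\top(Q-Q_0)(\beta z_i+\varrho-Je).$$
Apply (14) and (16), and move the term $C\zeta\kappa^{-2}\|e\|\le\|e\|/2$ to the left. Since $\|\widehat a_{ik}+\theta_k\|\ge1$, the new sine error $\psi'$ satisfies
$$\psi'\le\|e\|\le C_1\big(R+\psi^2/\kappa+\psi s/\kappa^2\big),\tag{17}$$
where $C_1$ does not increase when $c_*$ and $c_0$ are decreased.

*Step 3: convergence.* Choose $c_*\le1/(8C_1)$. Then choose $c_0\le c_*$ so that $C_1s/\kappa^2\le1/8$ and $4C_1R\le c_*\kappa$. Now (17) gives $\psi'\le C_1R+\psi/4$. The error therefore stays below $c_*\kappa$, halves while it exceeds $4C_1R$, and remains at most $4C_1R$ afterwards.

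After $O(\log(2/\kappa))$ steps, either this level is reached or $\psi\le\kappa^2$. In the latter case, $\psi'\le2C_1R+C_1\psi^2/\kappa$. As long as $\psi'>4C_1R$, this implies $2C_1\psi'/\kappa\le(2C_1\psi/\kappa)^2$. Since $2C_1\psi/\kappa\le1/4$, a further $O(\log\log(4+\psi_0/R))$ steps suffice. ∎

**Proof of Theorem 3.** Rescale so that $\sigma=1$. Relabel the modes so that $d_1\ge r$ and $d_2=d_{\max}$, and put $q=d_2-r\ge d_{\max}/2$. In each mode $k\ge3$, give all factors the same known loading vector. In every construction below, $A_1$ has orthonormal columns. Hence $A^\top A=I$, membership in $\mathcal P(w,\kappa)$ reduces to $\sigma_r(A_2)\ge\kappa$, and we may take $K=2$. We write $e_j$ for coordinate vectors. It suffices to prove the bound for each of the three terms separately.

*Step 1: reduction to independent observations.* Let $\Omega\preceq2I$ be the covariance matrix of $(f_{i1},\dots,f_{iT})$, and put $\theta=2w^2$. Let $X^*$ have $T$ independent $N(0,I+\theta AA^\top)$ columns, and let $\Xi$ be an independent standard Gaussian matrix. Then
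$$X^*(\Omega/2)^{1/2}+\Xi(I-\Omega/2)^{1/2}$$
has the law of the data. So it suffices to treat possibly randomized estimators based on $X^*$.

Note that $T\theta^2/(1+\theta)\asymp\epsilon^{-2}$. For any orthogonal $O,O'$, the Kullback–Leibler divergence between the laws of $X^*$ under $A$ and $A'$ is
$$\frac{T\theta^2}{2(1+\theta)}\|(I-A'A'^\top)A\|_F^2\le C\epsilon^{-2}\|AO^\top-A'O'^\top\|_F^2.\tag{18}$$

We use Birgé's inequality (Massart, 2007, Corollary 2.18). Given $N\ge2$ laws with pairwise divergences at most $\frac12\log N$, and $N$ disjoint events, some law gives its own event probability at most $2e/(2e+1)<0.85$. We also use that the unit sphere of $\mathbb R^m$ has a $1/2$-separated subset of size $N\ge2$ with $\log N\ge cm$. All angles $\phi$ below lie in $[0,\pi/8]$.

*Step 2: the first term.* Take $a_{j1}=e_j$ for all $j$, and $a_{j2}=e_j$ for $j\ge2$. Take $a_{12}=e_1\cos\phi+u\sin\phi$, where $u$ ranges over a separated subset of the unit sphere of $\operatorname{span}(e_{r+1},\dots,e_{d_2})$. Distinct models are at distance at least $c\phi$, and (18) is at most $C\phi^2/\epsilon^2$. Birgé's inequality applies with $\phi=c(1\wedge\epsilon\sqrt q)$.

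*Step 3: the second term.* Take $a_{j2}=\sqrt{1-\kappa^2}\,e_{r+1}+\kappa e_j$, so that $\sigma_r(A_2)=\kappa$. Take $a_{j1}=o_j$, the $j$th column of the rotation $O$ of $\mathbb R^r$ through the angle $\phi$ from $e_1$ towards $u$. Here $u$ ranges over a separated subset of the unit sphere of $\operatorname{span}(e_2,\dots,e_r)$.

Each $o_j$ is within angle $\pi/8$ of $e_j$, so a nontrivial permutation in (4) gives a loss of at least $\sin(\pi/4)$. Comparing the vectors $o_1$ then shows that distinct models are at distance at least $c\phi$. On the other hand,
$$AO^\top=\sqrt{1-\kappa^2}\,(I_r\otimes e_{r+1})+\kappa\sum_j(o_j\otimes e_j)o_j^\top,$$
and the first term does not depend on $O$. Thus (18) is at most
$$C\epsilon^{-2}\kappa^2\sum_j\|o_jo_j^\top-o_j'o_j'^\top\|_F^2\le C\epsilon^{-2}\kappa^2\|O-O'\|_F^2\le C\kappa^2\phi^2/\epsilon^2.$$
Birgé's inequality applies with $\phi=c\{1\wedge(\epsilon\sqrt r/\kappa)\}$.

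*Step 4: two mixtures for the third term.* We may assume that $q\ge8$, that $\kappa\le\epsilon\sqrt q$, and that $\kappa$ is below a small absolute constant. Otherwise $1\wedge(\epsilon^2\sqrt q/\kappa^2)$ is bounded by a constant multiple of the terms already obtained.

For $j\ge3$, take $a_{j1}=e_j$ and $a_{j2}=e_j$. Let $(a_{11},a_{21})$ be $(e_1,e_2)$ rotated through $\phi$. Take
$$a_{12}=\sqrt{1-\kappa^2}\,e_1+\kappa u,\qquad a_{22}=\sqrt{1-\kappa^2}\,e_1-\kappa u,$$
with $u$ uniform on the unit sphere of the last $q$ coordinates. Then $\sigma_r(A_2)\ge\kappa$. Let $\mathbb P_\phi$ be the law of $X^*$ averaged over $u$.

The mode-1 loadings under $\mathbb P_0$ and $\mathbb P_\phi$ do not depend on $u$, and they are at distance $\sin\phi$. By the two-point testing bound, it suffices to show that
$$\operatorname{TV}(\mathbb P_0,\mathbb P_\phi)\le1/2\quad\text{for }\phi=c\{1\wedge(\epsilon^2\sqrt q/\kappa^2)\}.\tag{19}$$

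In each matrix observation, only the first two rows carry information, and only in the first column and the last $q$ columns. Put $\theta'=\theta(1-\kappa^2)$. These entries are
$$y_t=\sqrt{\theta'}\,g_t+\text{noise},\qquad \sqrt\theta\,\kappa S_\phi g_tu^\top+\text{noise},\qquad S_\phi=\begin{pmatrix}\cos2\phi&\sin2\phi\\ \sin2\phi&-\cos2\phi\end{pmatrix},$$
where $g_t\sim N(0,I_2)$ is the rotated pair of factors. The law of $y=(y_t)$ is free of $(\phi,u)$. Given $y_t$, the vector $g_t$ is normal with mean $\sqrt{\theta'}\,y_t/(1+\theta')$ and covariance $I_2/(1+\theta')$.

The vectors $(S_0y_t)_t$ and $(S_{\pi/4}y_t)_t$ in $\mathbb R^{2T}$ are orthogonal and have the same length. Stack the $2\times q$ blocks and apply an orthogonal transformation of the $2T$ rows that depends only on $y$. The rows become
$$\xi_1=s\cos(2\phi)u+n_1,\qquad\xi_2=s\sin(2\phi)u+n_2,\qquad n_3,\dots,n_{2T}.$$
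Given $(y,u)$, the $n_j$ are independent $N(0,I_q+\beta uu^\top)$, and
$$s^2=\frac{\kappa^2\theta\theta'}{(1+\theta')^2}\sum_t\|y_t\|^2,\qquad\beta=\frac{\theta\kappa^2}{1+\theta'}.$$
These quantities satisfy
$$\mathbb Es^2\le C\kappa^2/\epsilon^2\le Cq,\qquad\beta\le2\kappa^2,\qquad\beta\sqrt T\le C\kappa^2/\epsilon\le C\kappa\sqrt q.\tag{20}$$
Replace $n_1,n_2$ by standard normal vectors. By Pinsker's inequality, this changes each mixture by at most $\beta/2$ in total variation.

*Step 5: comparing the mixtures.* The joint law of $(y,u,n_3,\dots,n_{2T})$ does not depend on $\phi$. Given $y,n_3,\dots,n_{2T}$, the law $\pi$ of $u$ has density proportional to $\exp(u^\top Mu/2)$ on the sphere, where
$$M=\frac\beta{1+\beta}\sum_{j\ge3}(n_jn_j^\top-I).$$
By the standard norm bound for a Gaussian sample covariance, Markov's inequality and (20), with probability at least $0.98$,
$$\|M\|\le C\beta(\sqrt{Tq}+q+T\beta)\le C\kappa q\le q/8,\qquad s^2\le C\kappa^2/\epsilon^2.$$
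We condition on these variables and work on this event.

The sphere has Ricci curvature $q-2$, and the spherical Hessian of $u^\top Mu/2$ has norm at most $2\|M\|$. So $\pi$ has Bakry–Émery curvature at least $q/2$. Under a curvature lower bound $\varkappa>0$, every centered $L$-Lipschitz function $F$ satisfies $\log\mathbb Ee^F\le L^2/(2\varkappa)$ (Bakry et al., 2014, Propositions 5.7.1 and 5.4.1). Since $\pi$ is symmetric,
$$0\le\Lambda(z):=\log\mathbb E_\pi e^{z^\top u}\le\|z\|^2/q.$$
By convexity, $\|z\|\,v^\top\nabla\Lambda(z)\le\Lambda(z+\|z\|v)$ for unit $v$. Hence $\|\nabla\Lambda(z)\|\le4\|z\|/q$.

Put $\xi=\xi_1\cos2\phi+\xi_2\sin2\phi$ and $\xi'=-\xi_1\sin2\phi+\xi_2\cos2\phi$. The conditional density of $(\xi_1,\xi_2)$ relative to the standard Gaussian law is $\exp\{\Lambda(s\xi)-s^2/2\}$. Its score in $\phi$ is $2s\,\xi'^\top\nabla\Lambda(s\xi)$. Under this density, $\xi'$ is standard normal and independent of $\xi$, and $\mathbb E\|\xi\|^2=q+s^2$. At every $\phi$, the Fisher information is therefore at most
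$$64s^4(q+s^2)/q^2\le C\kappa^4/(\epsilon^4q).$$
Integrating the score from $0$ to $\phi$ and using the Cauchy–Schwarz inequality gives
$$\operatorname{TV}(\mathbb P_0,\mathbb P_\phi)\le\beta+0.02+C\phi\,\kappa^2/(\epsilon^2\sqrt q).$$
This proves (19) and the theorem. ∎

### A.2 Technical Lemmas

**Lemma 1.** *Let $G=(g_1,\dots,g_r)$, and let $M$ have columns $u_j\otimes g_j$. Then*
$$\sigma_r(G)\min_j\|u_j\|\le\sigma_r(M)\le\|M\|\le\|G\|\max_j\|u_j\|.$$
*Consequently, if $\Theta\succeq0$ and $\Omega$ is a Gram matrix of unit vectors, the eigenvalues of $\Theta\circ\Omega$ lie between the extreme eigenvalues of $\Theta$.*

**Proof.** Use $\|M\xi\|=\|G\operatorname{diag}(\xi)(u_1,\dots,u_r)^\top\|_F$. For the consequence, which is due to Schur, take $G=\Theta^{1/2}$. ∎

For an order-$K$ tensor $z$, let $\|z\|_{\rm inj}$ be its largest inner product with a rank-one tensor of norm one.

**Lemma 2.** *Let $y\ge1$. Let $N,N'$ be independent $p\times q$ matrices of level $s$, let $z\in\mathbb R^{d_1\times\cdots\times d_K}$ have level $s$, and let $M,M'$ be fixed matrices. Each of the following holds with probability at least $1-2e^{-y}$.*

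(i) $\|MNM'\|\le Cs\|M\|\|M'\|\sqrt{\operatorname{rank}M+\operatorname{rank}M'+y}$.

(ii) $\|NN'^\top\|\le Cs^2\sqrt{(p+y)(p+q+y)}$.

(iii) $\|z\|_{\rm inj}\le Cs\sqrt{d_{\max}+y}$.

(iv) $\|Mz\|\le s(\|M\|_F+\|M\|\sqrt{2y})$.

**Proof.** For (i), apply the normal tail bound to $u^\top MNM'v$, with $u$ and $v$ in $1/4$-nets of the unit spheres of the column space of $M$ and the row space of $M'$. For (iii), do the same with a $1/(2K)$-net in each mode. For (ii), bound $\|N'\|$ by (i), and then apply (i) conditionally with $M'=N'^\top$. Part (iv) is Gaussian concentration for Lipschitz functions. ∎

**Lemma 3.** *For a block $I_b$, let $F$ and $F_-$ have columns $f_t/\sqrt n$ and $f_{t-h}/\sqrt n$, $t\in I_b$. Suppose that Assumptions 2–3 hold and $T\ge C_0(r+\log T)^{1/\gamma}$. With probability at least $1-(Tr)^{-2}$, for all five blocks,*
$$\|F\|+\|F_-\|\le C,\qquad\operatorname{sym}(FF_-^\top)\succeq(\rho/2)I.\tag{21}$$

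**Proof.** Fix a unit $v$. Consider the sequences $(v^\top f_t)^2$, $(v^\top f_{t-h})^2$ and $v^\top f_tf_{t-h}^\top v$, indexed by $t\in I_b$. They have bounded means, satisfy the mixing bound of Assumption 2, and have stretched exponential tails with exponent $\gamma_2/2$.

By Theorem 1 of Merlevède et al. (2011), each average deviates from its mean by more than $\rho/4$ with probability at most $(n+2)\exp(-cn^\gamma)$. Take a union bound over a $1/4$-net of at most $9^r$ vectors. The norm of a symmetric matrix is at most twice its largest absolute quadratic form on this net, which gives (21). ∎

**Lemma 4.** *Let $X=LF+E$ and $X_-=LF_-+E_-$ be $p\times q$ matrices. Suppose that $F,F_-$ are fixed $r\times q$ matrices satisfying (21), and that $E,E_-$ are independent of level $\sigma/\sqrt n$. Put $\Theta=\operatorname{sym}(FF_-^\top)$. Then*
$$\operatorname{sym}(XX_-^\top)=(L+N)\Theta(L+N)^\top+\Delta,$$
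*where, for $y\ge1$, with probability at least $1-6e^{-y}$,*
$$\|N\|^2+\|\Delta\|\le C\sigma^2\big\{p+r+y+\sqrt{(p+y)q}\big\}/n.$$

**Proof.** Expanding both sides verifies the identity with
$$N=\tfrac12(EF_-^\top+E_-F^\top)\Theta^{-1},\qquad\Delta=\operatorname{sym}(EE_-^\top)-N\Theta N^\top.$$
The bound follows from Lemma 2(i) and (ii). ∎
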